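\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{tikz}
\tikzset{>=stealth}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Rt}{\mathfrak{R}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Anc}{Anc}
\DeclareMathOperator{\Mem}{Mem}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{How far zero-synergy coalitions can move\\ Shapley values on directed acyclic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

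\begin{document}
\maketitle

\begin{abstract}
Forr\'e and Jansma define Shapley values on directed acyclic graphs (DAGs) by splitting each synergy in proportion to path counts. Their central axiom is motivated by the principle that coalitions without synergy should not affect payouts. We determine how far their value is from this principle, and how close other nonnegative projection weights can come.

Start with the power set of $n$ players and add nodes of zero synergy, keeping the players and the order and worth of all existing coalitions. We show that this can turn the classical Shapley value into \emph{any} nonnegative sharing of synergies among members, up to total variation error $\eps\le1/3$ in every coalition. In the worst case, $(1+o(1))\,n^2\log_2(n/\eps)$ added nodes are necessary and sufficient if parallel edges are not allowed. The order of growth is the same if the result must be the Hasse diagram of a poset. If it must be a lattice, the answer for fixed $\eps$ is $2^{n+O(\log n)}$. One explicit rule, derived from the Josephus problem, gives all the lower bounds.

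We then construct, for each $n$, a lattice of sets on which every choice of nonnegative projection weights divides the synergy of some $n$-member coalition at least as unequally as $(\frac12,\frac14,\dots,2^{1-n},2^{1-n})$. This profile is exactly optimal.
\end{abstract}

\section{Introduction}

A Shapley value distributes the synergy of each coalition among the members of that coalition. On the power set the members receive equal parts. Forr\'e and Jansma \cite{FJ25} extended the construction to any directed acyclic multigraph $G=(V,E)$, with the roots as players. They proved that three axioms force the formula
\begin{align}
 \Sh^G_r(v)=\sum_{y\in V}s_G(r|y)\cdot v'_G(y),\qquad s_G(r|y):=\frac{\pi^G(r,y)}{\pi^G(y)}. \label{eq:sh}
\end{align}
Here $v'_G$ is the M\"obius transform, or synergy function, of $v$. The number $\pi^G(r,y)$ counts directed paths from $r$ to $y$, and $\pi^G(y)$ is its sum over all roots.

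The axiom that drives their proof, \emph{weak elements}, allows nodes of zero synergy to be projected out. They interpret it as saying that the addition of such nodes leaves all payouts alone \cite[Remark 7.5 and Section 8]{FJ25}. The axiom is weaker than this interpretation, because a projection keeps every path that ran through the removed node. We measure the gap between the two, and we ask whether a different choice of weights could close it.

\begin{figure}[t]
\centering
\begin{tikzpicture}
 \node (a) at (0,0) {$1$}; \node (b) at (1.4,0) {$2$}; \node (y) at (0.7,2.7) {$12$};
 \draw[->] (a)--(y); \draw[->] (b)--(y);
 \node at (0.7,-0.7) {(a) $(\frac12,\frac12)$};
\end{tikzpicture}\qquad
\begin{tikzpicture}
 \node (a) at (0,0) {$1$}; \node (b) at (1.6,0) {$2$}; \node (y) at (0.7,2.7) {$12$};
 \node (p) at (-0.4,0.9) {$\circ$}; \node (q) at (0.4,0.9) {$\circ$};
 \node (r) at (-0.4,1.8) {$\circ$}; \node (s) at (0.4,1.8) {$\circ$};
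 \foreach \x/\z in {a/p,a/q,p/r,p/s,q/r,q/s,r/y,s/y,b/y} \draw[->] (\x)--(\z);
 \node at (0.7,-0.7) {(b) $(\frac45,\frac15)$};
\end{tikzpicture}\qquad
\begin{tikzpicture}
 \node (a) at (0,0) {$1$}; \node (b) at (1.6,0) {$2$}; \node (y) at (0.7,2.7) {$12$};
 \draw[->] (a) to[bend left=24] (y); \draw[->] (a) to[bend left=8] (y);
 \draw[->] (a) to[bend right=8] (y); \draw[->] (a) to[bend right=24] (y);
 \draw[->] (b)--(y);
 \node at (0.7,-0.7) {(c) $(\frac45,\frac15)$};
\end{tikzpicture}\qquad
\begin{tikzpicture}
 \node (a) at (0,0) {$1$}; \node (b) at (1,0) {$2$}; \node (c) at (2,0) {$3$}; \node (d) at (3,0) {$4$};
 \node (ab) at (0.5,0.9) {$12$}; \node (ac) at (1.5,0.9) {$13$}; \node (ad) at (2.5,0.9) {$14$};
 \node (abc) at (1,1.8) {$123$}; \node (abd) at (2,1.8) {$124$}; \node (y) at (1.5,2.7) {$1234$};
 \foreach \x/\z in {a/ab,a/ac,a/ad,b/ab,c/ac,d/ad,ab/abc,ab/abd,ac/abc,ad/abd,abc/y,abd/y} \draw[->] (\x)--(\z);
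 \node at (1.5,-0.7) {(d) $(\frac12,\frac14,\frac18,\frac18)$};
\end{tikzpicture}
\caption{Four hierarchies, each with the shares of the players in the synergy of the top node.}
\label{fig:tour}
\end{figure}

\paragraph{Guided tour via Figure~\ref{fig:tour}}
In (a), two players share the synergy of their coalition equally. In (b), four nodes of zero synergy have been added. The players and the order and worth of the old coalitions are unchanged, but player~$1$ now takes four fifths. We call such an enlargement a \emph{padding}. The weak elements axiom is respected, since it compares (b) with the multigraph (c) and never with (a). Panel (d) shows that unequal shares also arise when the intermediate nodes are distinct sets of players.

Now let $B_n$ be the Hasse diagram of the nonempty subsets of $[n]=\{1,\dots,n\}$, where \eqref{eq:sh} is the classical Shapley value. A \emph{sharing system} prescribes, separately for each coalition, a probability vector on its members. It is a \emph{selector} if each of these vectors is a point mass. Let $m_{\rm DAG}(n,\eps)$ be the least $m$ such that every sharing system is reproduced by \eqref{eq:sh}, up to total variation $\eps$ in each coalition, on a padding of $B_n$ with at most $m$ new nodes and no parallel edges. Define $m_{\rm pos}$ and $m_{\rm lat}$ in the same way for paddings that are posets and lattices. Let $m^{\rm sel}_{\rm pos}$ be the version of $m_{\rm pos}$ in which only selectors have to be reproduced.

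\begin{theorem}[Main theorem: the cost of prescribing the shares]\label{thm:main}
As $n\to\infty$, uniformly for $0<\eps\le1/3$, the following hold.
\begin{enumerate}
\item \emph{DAGs:} $m_{\rm DAG}(n,\eps)=(1+o(1))\,n^2\log_2(n/\eps)$.
\item \emph{Posets:} $m^{\rm sel}_{\rm pos}(n,\eps)=(3+o(1))\,n^2\log_3(n/\eps)$, and
\[ m^{\rm sel}_{\rm pos}(n,\eps)\le m_{\rm pos}(n,\eps)\le(3+o(1))\,n^2\log_2(n/\eps). \]
\item \emph{Lattices:} $2^{n-1}/n-2\le m_{\rm lat}(n,\eps)\le 4n^2\,2^n\lceil\log_2(3n/\eps)\rceil$.
\end{enumerate}
\end{theorem}

On posets, polynomially many nodes without any synergy therefore control the shares in all $2^n-1$ coalitions independently. Every positive rational sharing system is even attained exactly (Theorem~\ref{thm:exact}).

The framework of \cite{FJ25} also allows arbitrary normalized \emph{projection weights} $q$, by which each node passes its synergy to its parents. Write $s(r|y)$ for the resulting share of the root $r$ in the node $y$, and call the roots below $y$ its \emph{members}. One might hope that better weights undo a padding, at least approximately. For nonnegative weights, the best possible guarantee is the profile of Figure~\ref{fig:tour}(d).

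\begin{theorem}[The halving law]\label{thm:halving}\leavevmode
\begin{enumerate}
\item For every $n\ge2$ there is a lattice of subsets of a finite set, closed under intersection and containing all singletons, with the following property. For all nonnegative normalized weights on its Hasse diagram (bottom removed), some $n$-element coalition $Y$ can be enumerated as $r_1,\dots,r_n$ so that
\begin{align}
 s(r_1|Y)+\dots+s(r_k|Y)\ge1-2^{-k}\qquad\text{for all }1\le k<n. \label{eq:halving}
\end{align}
\item Every DAG has nonnegative normalized weights, invariant under its automorphisms, under which any $k$ members of any node with more than $k$ members have total share at most $1-2^{-k}$.
\end{enumerate}
\end{theorem}

\paragraph{Conceptual framing}
A linear rule that splits equally on flat DAGs and ignores paddings must split equally everywhere (Remark~\ref{rem:equal}). Both theorems measure the distance from this rule. For path counts, paddings leave no constraint on the shares beyond positivity and rationality. For the best nonnegative weights, a constraint survives, but it still allows ten members of an arbitrarily large coalition to take more than $99.9\%$ of its synergy. None of this contradicts the uniqueness theorem of \cite{FJ25}. It limits how much the weak elements axiom in that theorem can be strengthened.

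\paragraph{Contributions}
We give padding constructions for all graded hierarchies, and lower bounds on the power set that match them as stated in Theorem~\ref{thm:main}. The main difficulty in the lower bounds is that the $2^n-1$ old nodes are free of charge and can themselves be used to multiply paths. We show that each player can profit only from nodes where it holds a majority, and we construct a selector for which the old nodes of this kind contain only chains of logarithmic length. The lattice in Theorem~\ref{thm:halving} is a separate construction from nested expander graphs.

\paragraph{Related work}
The closest work is \cite{FJ25}, from which we take the value, the weights and the notation. Earlier values on restricted coalition structures count maximal chains \cite{FK92,FGJO16}. An example in \cite[Remark 7.5]{FJ25} shows that the value of \cite{FGJO16} reacts to a coalition without synergy. Equal splitting of synergies underlies the Myerson value \cite{Mye77}, and Rossi \cite{Ros18} compares it with chain counting on partition lattices. Sharing systems and selectors are classical \cite{HPS77,DHP00,BT05}. Invariance under the removal of null players \cite{DH99} and manipulation by false names \cite{ABEP11,BD26} concern changes to the set of players, whereas a padding keeps both the players and the synergies. We know of no earlier bounds on the size of paddings.

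Several tools are borrowed. Simulating integer weights by path counts is familiar from counting complexity \cite{Val79}. Bounding the size of a linear circuit by the growth it must produce goes back to Morgenstern \cite{Mor73}, who used determinants where we use positivity. The Josephus function is treated in \cite[Section 1.3]{GKP94}. The repeated passage to an out-neighbourhood in Section~\ref{sec:halving} follows the usual proof that tournaments have large transitive subtournaments \cite{Ste59}. Overcounting of shared sources is also studied for networks of Bayesian agents \cite{SBB18}. In Theorem~\ref{thm:halving}, by contrast, the weights may be chosen centrally for the whole graph.

\paragraph{Outline of the paper}
Section~\ref{sec:padding} defines paddings. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds of Theorem~\ref{thm:main}. Section~\ref{sec:halving} proves Theorem~\ref{thm:halving}, and Section~\ref{sec:examples} collects examples and consequences.

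\section{Paddings of directed acyclic graphs}\label{sec:padding}

\begin{notation}
All DAGs are finite and have no parallel edges. We write $\Rt(G)$ for the roots of $G$, $\Pa^G(y)$ for the parents of $y$, and $\Anc^G(y)$ for its ancestors, including $y$. The members of $y$ are $\Mem(y):=\Anc^G(y)\cap\Rt(G)$. The trivial path counts, so $\pi^G(r,r)=1$. Value functions take values in a real vector space, and the synergy function is determined by $v(x)=\sum_{y\in\Anc^G(x)}v'_G(y)$.

Two nodes are \emph{comparable} if one is an ancestor of the other. A DAG is the Hasse diagram of a poset exactly when the parents of each node are pairwise incomparable. As in \cite{FJ25}, the DAG of a lattice is its Hasse diagram with the bottom removed. In $B_n$ we identify $r$ with $\{r\}$.
\end{notation}

\begin{definition}[Padding]
A \emph{padding} of a DAG $G=(V,E)$ is a DAG $H$ whose node set contains $V$, such that
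\[ \Rt(H)=\Rt(G),\qquad \Anc^H(y)\cap V=\Anc^G(y)\quad\text{for all }y\in V. \]
Nodes in $V$ are \emph{old} and the others are \emph{new}. The \emph{size} of the padding is the number of new nodes. We call $H$ a \emph{poset padding} if it is a Hasse diagram, and a \emph{lattice padding} if it is the DAG of a lattice.
\end{definition}

Edges do not count towards the size. In particular, our lower bound for DAGs allows arbitrary extra edges between comparable old nodes.

\begin{definition}[Sharing systems]
A \emph{sharing system} $t$ on $G$ assigns to each $y\in V$ a probability vector $t(\cdot|y)$ on $\Rt(G)$ that vanishes outside $\Mem(y)$. It is \emph{positive} if $t(r|y)>0$ for all $r\in\Mem(y)$. A \emph{selector} is a map $\sigma$ with $\sigma(y)\in\Mem(y)$, viewed as the sharing system with $t(\sigma(y)|y)=1$. We put
\[ \dist(s,t):=\max_{y\in V}\ \frac12\sum_{r\in\Rt(G)}|s(r|y)-t(r|y)|. \]
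\end{definition}

For a padding $H$, the restriction of $s_H$ to the old nodes is a positive rational sharing system on $G$. We denote it by $s_H$ as well.

\begin{lemma}[Games on paddings]\label{lem:extension}
Let $H$ be a padding of $G$. Every value function $v$ on $G$ has a unique extension $v^H$ to $H$ whose synergy vanishes at all new nodes. It satisfies
\[ \Sh^H_r(v^H)=\sum_{y\in V}s_H(r|y)\cdot v'_G(y). \]
\begin{proof}
Let $w$ be a synergy function on $H$ that vanishes at the new nodes. Its value at an old node $x$ is $\sum_{y\in\Anc^G(x)}w(y)$. These values agree with $v$ exactly when $w|_V=v'_G$. Now apply \eqref{eq:sh} to $H$.
\end{proof}
\end{lemma}

\section{Realizing sharing systems by paddings}\label{sec:upper}

Throughout this section, $G=(V,E)$ is a \emph{graded} DAG with $n$ roots. This means that there is a level function $\ell:V\to\{0,\dots,h\}$, with $h\ge1$, that vanishes on the roots and increases by one along each edge. We fix $\Delta\ge\max(n,2)$ such that every node has at most $\Delta$ parents. For $B_n$ we take $h=n-1$ and $\Delta=n$.

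A \emph{ladder of width $w$} over a root $r$ consists of the layer $\Lambda_0=\{r\}$ and layers $\Lambda_1,\Lambda_2,\dots$ of $w$ new nodes each, with all edges from each layer to the next. Exactly $w^j$ paths lead from $r$ to the layer $\Lambda_j$.

\begin{lemma}[Prescribing additional paths]\label{lem:feed}
For each non-root $y$ and each $r\in\Mem(y)$, let $c(r,y)$ be an integer with $1\le c(r,y)<2^J$. There is a padding $H$ such that, for all these pairs,
\begin{align}
 \pi^H(r,y)=c(r,y)+\sum_{x\in\Pa^G(y)\sm\Rt(G)}\pi^H(r,x). \label{eq:feed}
\end{align}
It can be chosen to be any one of the following.
\begin{enumerate}
\item A padding of size $nJ$.
\item A poset padding of size at most $(2+\kappa)nJ$, provided that for all $r$ and $j$ the nodes $y$ for which $c(r,y)$ has binary digit $1$ in position $j$ lie on at most $\kappa$ levels.
\item A lattice padding of size at most $4nJ|V|$, provided that $G$ is the DAG of a lattice.
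\end{enumerate}
\begin{proof}
In each case we delete the edges of $G$ that leave roots. We then create exactly $c(r,y)$ paths from $r$ to $y$ whose inner nodes are all new, and no such paths for other pairs of old nodes. No old non-root will be an ancestor of a new node. Since $c(r,y)\ge1$, the ancestor relation on $V$ is preserved. Sorting the paths to $y$ by their last edge gives \eqref{eq:feed}.

1. For each root $r$ add nodes $z_0,\dots,z_{J-1}$, with edges $r\to z_j$ for all $j$ and $z_i\to z_j$ for $i<j$. There are $2^j$ paths from $r$ to $z_j$. Add the edge $z_j\to y$ whenever digit $j$ of $c(r,y)$ is $1$.

2. Over each root $r$ build a ladder of width two with layers $\Lambda_0,\dots,\Lambda_{J-1}$. If digit $j$ of $c(r,y)$ is $1$ for some $y$ on level $k$, add a node $z_{j,k}$. Its parents are the nodes of $\Lambda_j$, and its children are all such $y$ on level $k$. This uses at most $(2+\kappa)J$ nodes per root, and there are $2^j$ paths from $r$ to $z_{j,k}$.

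The parents of a new node form one layer, so they are incomparable. The parents of an old node on level $k$ are old non-roots on level $k-1$ and nodes of the form $z_{j,k}$. All proper descendants of these parents are old nodes on levels at least $k$. Hence these parents are incomparable too, and $H$ is a Hasse diagram.

3. Define posets $W_c$ recursively. The poset $W_1$ is a point. To obtain $W_{2c}$, put one point above all of $W_c$ and two incomparable points above that one. To obtain $W_{2c+1}$, add an isolated point to $W_{2c}$. By induction, $W_c$ has exactly $c$ maximal chains and at most $1+4\lfloor\log_2c\rfloor$ elements, and adjoining a bottom and a top makes it a lattice.

For one pair $(r,y)$ at a time, insert a copy $W$ of $W_{c(r,y)}$ into the lattice. For $z\in W$ and $x\notin W$, declare $x<z$ if $x\le r$, and $z<x$ if $y\le x$. Joins of elements outside $W$ are unchanged. The join of two elements of $W$ is their join in $W\cup\{y\}$. The join of $z\in W$ and $x\notin W$ is $z$ if $x\le r$, and $y\vee x$ otherwise. A finite poset with a bottom and all binary joins is a lattice.

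The final Hasse diagram has lost exactly the old edges leaving roots, and its paths from $r$ to $y$ through $W$ correspond to the maximal chains of $W$. There are at most $n|V|$ copies, each with at most $4J$ elements.
\end{proof}
\end{lemma}

\begin{theorem}[Approximate realization]\label{thm:upper}
Let $t$ be a sharing system on $G$, let $0<\eps<1$, and put $b:=\lceil\log_2(3\Delta/\eps)\rceil$. Then $\dist(s_H,t)\le\eps$ can be achieved by a padding of size $nhb$, and by a poset padding of size at most $3nhb$. If $G$ is the DAG of a lattice, it can be achieved by a lattice padding of size at most $4nhb|V|$.
\begin{proof}
Put $K:=2^b$ and
\[ c(r,y):=K^{\ell(y)-1}\bigl(\lfloor(K-2)\,t(r|y)\rfloor+1\bigr). \]
The second factor lies between $1$ and $K-1$. Different levels therefore use different binary digits, and Lemma~\ref{lem:feed} applies with $J=hb$ and $\kappa=1$.

For $k\ge1$ let $M_k$ be the largest value of $\pi^H(y)$ over old nodes on level $k$, and put $M_0:=0$. Summing \eqref{eq:feed} over $r$ gives $M_k\le K^{k-1}(K+\Delta)+\Delta M_{k-1}$. Hence
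\[ M_k\le\frac{K^{k-1}(K+\Delta)}{1-\Delta/K}. \]
Since $\pi^H(r,y)\ge c(r,y)$, we obtain
\[ s_H(r|y)\ge\frac{(K-2)(1-\Delta/K)}{K+\Delta}\,t(r|y)\ge(1-\Delta/K)^3\,t(r|y)\ge(1-\eps)\,t(r|y). \]
The total variation distance at $y$ equals $\sum_r\max(0,t(r|y)-s_H(r|y))$, which is thus at most $\eps$.
\end{proof}
\end{theorem}

\begin{theorem}[Exact realization]\label{thm:exact}
Let $t$ be a positive sharing system on $G$ whose entries are multiples of $1/Q$ for an integer $Q\ge1$. Then $s_H=t$ for a poset padding of size at most $4nh\lceil\log_2(2\Delta Q)\rceil$. If $G$ is the DAG of a lattice, then $s_H=t$ also for some lattice padding.
\begin{proof}
Let $b:=\lceil\log_2(2\Delta Q)\rceil$ and $K:=2^b$. For non-roots $y$ put
\[ p(r,y):=K^{\ell(y)-1}Q\,t(r|y),\qquad c(r,y):=p(r,y)-\sum_{x\in\Pa^G(y)\sm\Rt(G)}p(r,x). \]
Let $r\in\Mem(y)$. On level $1$ we have $1\le c(r,y)<K$. On a level $k\ge2$, the number $c(r,y)$ is a multiple of $K^{k-2}$, and
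\[ 0<K^{k-1}-\Delta QK^{k-2}\le c(r,y)<K^k. \]
So Lemma~\ref{lem:feed} applies with $J=hb$ and $\kappa=2$. Induction on the level in \eqref{eq:feed} gives $\pi^H(r,y)=p(r,y)$, and hence $s_H=t$.
\end{proof}
\end{theorem}

A selector needs no binary digits. This lets us attach the old nodes directly to a ladder.

\begin{theorem}[Realization of selectors]\label{thm:selector}
For each selector $\sigma$ on $G$ and each $0<\eps<1$, there is a poset padding of size $3nh\lceil\log_3(\Delta/\eps)\rceil$ with $\dist(s_H,\sigma)\le\eps$.
\begin{proof}
Let $b:=\lceil\log_3(\Delta/\eps)\rceil$ and $K:=3^b$. Over each root build a ladder of width three with layers $\Lambda_0,\dots,\Lambda_{hb}$. For each old node $y$ on a level $k\ge1$, add edges to $y$ from the layer $\Lambda_{kb}$ of the ladder over $\sigma(y)$. If $k=1$, delete the edge $\sigma(y)\to y$. The result is a padding. The layer $\Lambda_{kb}$ has no old descendant below level $k$, and its only old ancestor is $\sigma(y)$, which is not a parent of $y$. So the parents of every node are incomparable.

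Let $M_k$ be the largest value of $\pi^H(y)$ over old nodes on level $k$. Then $M_0=1$ and $M_k\le K^k+\Delta M_{k-1}$, whence $M_k\le K^k/(1-\Delta/K)$. Since $\pi^H(\sigma(y),y)\ge K^k$, we get $s_H(\sigma(y)|y)\ge1-\Delta/K\ge1-\eps$.
\end{proof}
\end{theorem}

\section{Lower bounds for paddings of the power set}\label{sec:lower}

Let $n\ge4$ and $L:=\lfloor\log_2n\rfloor+1$. We want a selector that rarely repeats its choice along a chain of coalitions. This has two effects. Path counts must grow at almost every step, and old nodes are of little help in producing the growth.

\begin{definition}[The Josephus selector]\label{def:josephus}
For $r\in[n]$ put $Y_r:=[n]\sm\{r+1\}$, where $n+1$ is read as $1$, and let $\sigma(Y_r):=r$. For every other nonempty $S\subseteq[n]$, put $e:=\lfloor\log_2|S|\rfloor$. Let $\sigma(S)$ be the element of $S$ that has exactly $2^{e+1}-1-|S|$ larger elements in $S$.
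\end{definition}

Such an element exists because $0\le2^{e+1}-1-|S|\le|S|-1$. It is the survivor when the members of $S$ stand in a circle and every second one is removed. The exceptional choice on the sets $Y_r$ ensures that every player is selected by a very large coalition.

\begin{lemma}[Short chains]\label{lem:chains}
Let $\emptyset\ne T\subsetneq S\subseteq[n]$ with $|S|\le n-2$ and $\sigma(T)=\sigma(S)$. Then $\lfloor\log_2|T|\rfloor<\lfloor\log_2|S|\rfloor$. In particular, a chain of sets of size at most $n-2$ on which $\sigma$ is constant has at most $L$ elements.
\begin{proof}
Suppose both integer parts equal $e$. Counting the elements larger than $\sigma(S)$ in $T$ and in $S$ gives $2^{e+1}-1-|T|\le2^{e+1}-1-|S|$. This contradicts $|T|<|S|$.
\end{proof}
\end{lemma}

For the rest of this section, let $0<\eps\le1/3$ and let $H$ be a padding of $B_n$ with $\dist(s_H,\sigma)\le\eps$. Writing $\pi:=\pi^H$, this means that
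\begin{align}
 \pi(\sigma(S),S)\ge(1-\eps)\,\pi(S)\qquad\text{for every old node }S. \label{eq:approx}
\end{align}

\begin{lemma}[Forced growth]\label{lem:growth}
For every $r\in[n]$ we have $\pi(Y_r)\ge(n-1)!\,(2\eps)^{-(n-2-L)}$.
\begin{proof}
Let $|S|=k\ge2$. For each $j\in S$ fix a path in $H$ from $S\sm\{j\}$ to $S$, and use it to extend all paths ending at $S\sm\{j\}$. The sets $S\sm\{j\}$ are pairwise incomparable, so the extended paths are distinct. Thus, for every root $i$,
\begin{align}
 \pi(i,S)\ge\sum_{j\in S}\pi(i,S\sm\{j\}). \label{eq:inherit}
\end{align}
Let $P_k$ be the minimum of $\pi(S)$ over $|S|=k$. Then $P_1=1$, and summing \eqref{eq:inherit} over all $i$ gives $P_k\ge kP_{k-1}$.

Suppose now that $k\le n-2$ is not a power of two. Lemma~\ref{lem:chains} shows that $\sigma(S\sm\{j\})\ne\sigma(S)$ for all $j\in S$. Sum \eqref{eq:inherit} over $i\ne\sigma(S)$ and apply \eqref{eq:approx} on both sides:
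\[ \eps\,\pi(S)\ge\sum_{i\ne\sigma(S)}\pi(i,S)\ge(1-\eps)\sum_{j\in S}\pi(S\sm\{j\}). \]
Hence $P_k\ge kP_{k-1}/(2\eps)$. This applies to at least $(n-3)-(L-1)$ values of $k$. Multiplying the bounds for $k=2,\dots,n-1$ proves the lemma.
\end{proof}
\end{lemma}

\begin{lemma}[Majority regions]\label{lem:majority}
For a root $r$ and any node $z$ of $H$, put
\[ g_r(z):=2\pi(r,z)-\pi(z),\qquad U_r:=\{z\mid g_r(z)>0\}. \]
\begin{enumerate}
\item The sets $U_r$ are pairwise disjoint, and an old node $S$ lies in $U_r$ exactly when $\sigma(S)=r$.
\item Every non-root in $U_r$ has a parent in $U_r$.
\item For $z\in U_r$, at least $g_r(z)$ paths from $r$ to $z$ lie entirely in $U_r$.
\end{enumerate}
\begin{proof}
A node $z$ lies in $U_r$ exactly when $s_H(r|z)>1/2$. Together with \eqref{eq:approx}, this gives the first statement. For a non-root $z$, path counts add over parents, so
\[ g_r(z)=\sum_{x\in\Pa^H(z)}g_r(x)\le\sum_{x\in\Pa^H(z)\cap U_r}g_r(x). \]
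This gives the second statement. The third follows from the same inequality by induction along a topological order, since $r$ is the only root in $U_r$ and $g_r(r)=1$.
\end{proof}
\end{lemma}

We use the theorem of Moon and Moser \cite{MM65} that a graph on $p$ vertices has at most $3^{p/3}$ maximal cliques. Applied to comparability graphs, it shows that a poset on $p$ elements has at most $3^{p/3}$ maximal chains. For $p=0$ we count the empty chain.

\begin{theorem}[The cost of the Josephus selector]\label{thm:lower}
Let $m$ be the size of $H$, and put
\[ F:=\frac{(n-1)!}{3\,(L+1)^n\,(2\eps)^{\,n-2-L}}. \]
Then $m\ge n\log_2F$. If $H$ is a poset padding, then $m\ge3n\log_3F$. If $H$ is a lattice padding, then $m\ge2^{n-1}/n-2$.
\begin{proof}
Let $m_r$ be the number of new nodes in $U_r$, so that $m\ge\sum_rm_r$. By \eqref{eq:approx} we have $g_r(Y_r)\ge(1-2\eps)\pi(Y_r)\ge\pi(Y_r)/3$. Lemmas~\ref{lem:growth} and~\ref{lem:majority} therefore give at least $(L+1)^nF$ paths from $r$ to $Y_r$ inside $U_r$.

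The old nodes other than $Y_r$ on such a path form a chain $S_1\subsetneq\dots\subsetneq S_a$ of sets of size at most $n-2$, all with $\sigma(S_i)=r$. By Lemma~\ref{lem:chains}, $a\le L$. The chain is determined by recording, for each player, the first index $i$ such that $S_i$ contains that player, or $0$ if there is none. So there are at most $(L+1)^n$ such chains. Hence at least $F$ of our paths have the same set $C$ of old nodes.

\emph{DAGs.} Since there are no parallel edges, a path is determined by its set of nodes. The paths with old nodes $C$ are thus determined by their new nodes, and $F\le2^{m_r}$. Summing over $r$ gives the first bound.

\emph{Posets.} Let $W$ be the set of new nodes of $U_r$ that lie between $r$ and $Y_r$ and are comparable with every node of $C$. The new nodes of each of our paths form a chain in $W$. This chain is maximal in $W$. Otherwise a further node would lie strictly between two consecutive nodes of the path, which is impossible in a Hasse diagram. Hence $F\le3^{|W|/3}\le3^{m_r/3}$, and summing over $r$ gives the second bound.

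\emph{Lattices.} At least $2^{n-1}-2n$ sets $S$ have odd size between $3$ and $n-2$. Each has a parent in $U_{\sigma(S)}$ by Lemma~\ref{lem:majority}. In a Hasse diagram, an old parent of $S$ must be of the form $S\sm\{j\}$, and such a set lies outside $U_{\sigma(S)}$ by Lemma~\ref{lem:chains}. So each of these sets has a new parent.

It remains to show that a new node $z$ has at most $n$ old children. Two distinct old children $S$ and $S'$ both cover $z$, so they are incomparable and their meet is $z$. A root thus lies below both exactly when it lies below $z$. This says that $S\cap S'=\Mem(z)$. If $z$ has at least two old children, the sets $S\sm\Mem(z)$ are therefore nonempty and pairwise disjoint, and there are at most $n$ of them.
\end{proof}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:selector} with $h=n-1$ and $\Delta=n$. By Stirling's formula,
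\[ \log F=n\log(n/\eps)-O\bigl(n\log\log n+\log n\cdot\log(1/\eps)\bigr)
 =\Bigl(1-O\Bigl(\frac{\log\log n}{\log n}\Bigr)\Bigr)\,n\log(n/\eps), \]
with absolute constants. The lower bounds now follow from Theorem~\ref{thm:lower}.
\end{proof}

\section{The halving law for nonnegative projection weights}\label{sec:halving}

We now allow the weights to be chosen freely after the whole hierarchy is known.

\begin{definition}[Projection weights, following \cite{FJ25}]
\emph{Normalized weights} on a DAG are real numbers $q(x|y)$, one for each edge $x\to y$, whose sum over the parents $x$ of any non-root $y$ is $1$. For a root $y$, the share vector $s(\cdot|y)$ is the point mass at $y$. For other nodes,
\begin{align}
 s(r|y):=\sum_{x\in\Pa(y)}s(r|x)\cdot q(x|y). \label{eq:recursion}
\end{align}
\end{definition}

The path uniform choice $q(x|y)=\pi^G(x)/\pi^G(y)$ gives the shares in \eqref{eq:sh}. For any nonnegative weights, $s$ is a sharing system.

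\begin{lemma}[Expanders without short cycles]\label{lem:expander}
For every $d\ge3$ there is a finite $d$-regular graph with no cycle of length $3$ or $4$ in which every vertex set $Z$ of density $\delta\ge6/\sqrt d$ spans at least $\delta d|Z|/4$ edges.
\begin{proof}
Take a uniformly random $d$-regular graph on a large even number of vertices. It has no cycle of length $3$ or $4$ with probability bounded away from zero \cite{Bol80}. With probability tending to one, all its nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+1\le3\sqrt d$ \cite{Fri08,Bor20}. So some graph has both properties. By the expander mixing lemma \cite{AC88}, twice the number of edges inside $Z$ is at least $(\delta d-3\sqrt d)|Z|\ge\delta d|Z|/2$.
\end{proof}
\end{lemma}

\begin{definition}[Nested star families]\label{def:stars}
Fix $n\ge2$ and put $d_1:=16^n$. For $2\le j\le n$, let $\Gamma_j$ be a $d_{j-1}$-regular graph as in Lemma~\ref{lem:expander}, and let $d_j>d_{j-1}$ be its number of vertices. A \emph{$j$-family} on a set $X$ of size $d_j$ is defined recursively.

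The $1$-family consists of the empty set and the singletons. For $j\ge2$, place a copy of $\Gamma_j$ on $X$. Choose a $(j-1)$-family $\Fcal_u$ on the neighbourhood $N(u)$ of each $u\in X$, and put
\[ \Fcal:=\{\emptyset\}\cup\bigl\{\{u\}\cup S\bigm|u\in X,\ S\in\Fcal_u\bigr\}. \]
The DAG of $\Fcal$ is the Hasse diagram of $\Fcal\sm\{\emptyset\}$ under inclusion.
\end{definition}

\begin{lemma}[Structure of nested star families]\label{lem:stars}
A $j$-family $\Fcal$ contains all singletons and is closed under intersection. For $j\ge2$ and $S\in\Fcal_u$ with $|S|\ge2$, the parents of $\{u\}\cup S$ are exactly the sets $\{u\}\cup S'$ with $S'$ a parent of $S$ in the DAG of $\Fcal_u$.
\begin{proof}
We use induction on $j$, the case $j=1$ being clear. Since $\Fcal_u$ contains $\emptyset$ and the singletons of $N(u)$, the family $\Fcal$ contains all vertices and all edges of $\Gamma_j$.

Two sets with the same centre $u$ have their intersection in $\Fcal$ by induction. Now let $u\ne u'$. As there are no cycles of length $3$ or $4$, the intersection of $\{u\}\cup N(u)$ and $\{u'\}\cup N(u')$ is the edge $\{u,u'\}$ or has at most one element. All its subsets belong to $\Fcal$. This proves closure under intersection.

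The same observation shows that a nonempty set of $\Fcal$ contained in $\{u\}\cup S$ is a singleton or has the form $\{u\}\cup S'$ with $S'\in\Fcal_u$ and $S'\subseteq S$. If $|S|\ge2$, each of these singletons lies in an edge $\{u,a\}$ that is properly contained in $\{u\}\cup S$. So no singleton is a parent, and the description of the parents follows.
\end{proof}
\end{lemma}

\begin{lemma}[Repeated halving]\label{lem:force}
Let $1\le j\le n$, let $\Fcal$ be a $j$-family on $X$, and let $q$ be nonnegative normalized weights on its DAG. Every $Z\subseteq X$ with $|Z|\ge4^{j-n}|X|$ contains a $j$-element set $Y=\{r_1,\dots,r_j\}\in\Fcal$ with
\[ s(r_{k+1}|Y)+\dots+s(r_j|Y)\le2^{-k}\qquad\text{for all }0\le k<j. \]
\begin{proof}
The inequality for $k=0$ always holds. For $j=1$ we may therefore take any singleton in $Z$.

Let $j\ge2$, $d:=d_{j-1}$ and $\delta:=|Z|/|X|$. Then $\delta\ge4^{2-n}\ge6/\sqrt d$, so $Z$ spans at least $\delta d|Z|/4$ edges of $\Gamma_j$. Each edge is a coalition whose two parents are its endpoints. Orient it as $(u,a)$ so that $q(a|\{u,a\})\le1/2$. By averaging, some $u\in Z$ has a set $Z'\subseteq Z\cap N(u)$ of out-neighbours with
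\[ |Z'|\ge\delta d/4\ge4^{j-1-n}|N(u)|. \]

By Lemma~\ref{lem:stars}, the formula $q_u(S'|S):=q(\{u\}\cup S'\,|\,\{u\}\cup S)$ defines nonnegative normalized weights on the DAG of $\Fcal_u$. Let $s_u$ be their shares. For $a\in N(u)$ and nonempty $S\in\Fcal_u$ we have
\begin{align}
 s(a\,|\,\{u\}\cup S)=q(a|\{u,a\})\cdot s_u(a|S). \label{eq:factor}
\end{align}
Indeed, this holds when $S$ is a singleton, and for larger $S$ both sides obey the same recursion \eqref{eq:recursion}.

The induction hypothesis for $\Fcal_u$, $q_u$ and $Z'$ gives a set $S\subseteq Z'$, which we enumerate as $r_2,\dots,r_j$. Put $r_1:=u$ and $Y:=\{u\}\cup S$. For $1\le k<j$, equation \eqref{eq:factor} yields
\[ \sum_{i>k}s(r_i|Y)\le\frac12\sum_{i>k}s_u(r_i|S)\le\frac12\cdot2^{-(k-1)}.\qedhere \]
\end{proof}
\end{lemma}

For the converse, let $A$ be a nonempty set of roots. Let $C_A$ be the set of probability vectors $p$ that vanish outside $A$ and satisfy $p(T)\le1-2^{-|T|}$ for all $T\subsetneq A$. This set is compact and convex.

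\begin{lemma}[Merging share vectors]\label{lem:merge}
If $p\in C_A$ and $p'\in C_B$, then some convex combination of $p$ and $p'$ lies in $C_{A\cup B}$.
\begin{proof}
If one of $A$ and $B$ contains the other, take $p$ or $p'$. Otherwise take the midpoint. Let $T\subsetneq A\cup B$ have size $k$. If $T$ contains neither $A$ nor $B$, both $p(T)$ and $p'(T)$ are at most $1-2^{-k}$.

In the remaining case we may assume $A\subseteq T$. Then $B\not\subseteq T$. Also $|T\cap B|\le k-1$, because $T$ contains the nonempty set $A\sm B$. The midpoint thus gives $T$ mass at most $\frac12(1+1-2^{-(k-1)})=1-2^{-k}$.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:halving}]
1. Let $\Fcal$ be an $n$-family on $X$. By Lemma~\ref{lem:stars}, $\Fcal\cup\{X\}$ is closed under intersection and contains all singletons. It is therefore a lattice. Adding $X$ changes no parents of the other nodes. Lemma~\ref{lem:force} with $j=n$ and $Z=X$ gives \eqref{eq:halving}.

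2. We choose the weights along a topological order, maintaining $s(\cdot|y)\in C_{\Mem(y)}$. This holds at the roots. For a non-root $y$, the set $\Mem(y)$ is the union of the member sets of its parents. Consider the probability vectors $q(\cdot|y)$ on $\Pa(y)$ that lead to $s(\cdot|y)\in C_{\Mem(y)}$. They form a compact convex set, which is nonempty by repeated use of Lemma~\ref{lem:merge}. Choose its unique point of least Euclidean norm. This choice depends only on the share vectors and member sets of the parents, and it commutes with relabelling. By induction, the weights are invariant under automorphisms.
\end{proof}

\begin{remark}[Signed weights]
The first part of Theorem~\ref{thm:halving} also holds for real normalized weights under which every member of every coalition has a positive share. By Lemma~\ref{lem:stars} and induction, each $y\in\Fcal$ with $|y|\ge2$ has exactly two parents, and each parent $x$ has a member $a$ that the other lacks. Hence $q(x|y)=s(a|y)/s(a|x)>0$. The proof does not use the weights of edges into $X$.
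\end{remark}

\section{Examples and consequences}\label{sec:examples}

\begin{example}[Favouring a single player]
Build a ladder of width three with layers $\Lambda_0,\dots,\Lambda_b$ over player $1$ in $B_n$. Replace each edge $1\to\{1,j\}$ by the three edges from $\Lambda_b$. This multiplies the number of paths from player $1$ to every larger coalition by $3^b$. For $S\ni1$ we get $s_H(1|S)=3^b/(3^b+|S|-1)$. So $3\lceil\log_3(n/\eps)\rceil$ new nodes give one player at least $1-\eps$ of every synergy in which it takes part. By Theorem~\ref{thm:lower}, the Josephus selector needs about $n^2$ times as many.
\end{example}

\begin{corollary}[Attainable payoffs]
The sharing systems $s_H$ of paddings of $B_n$ are exactly the positive rational ones. For a real game $v$ on $B_n$, the closure of the set of payoff vectors $\Sh^H(v^H)$ is the \emph{selectope}
\[ \Bigl\{\sum_S t(\cdot|S)\,v'_{B_n}(S)\Bigm| t\text{ a sharing system}\Bigr\} \]
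of \cite{HPS77,DHP00}. Both statements remain true if only lattice paddings are allowed.
\begin{proof}
Combine Theorem~\ref{thm:exact} and Lemma~\ref{lem:extension} with the density of the positive rational sharing systems.
\end{proof}
\end{corollary}

\begin{remark}[Invariance under padding]\label{rem:equal}
Consider a linear attribution rule on DAGs that gives the same payoffs for $(G,v)$ and $(H,v^H)$ whenever $H$ is a padding of $G$. Suppose it splits synergies equally on flat DAGs, in which every node is a root or a leaf. For a non-root $y$, any DAG $G$ is a padding of the flat DAG on $\Rt(G)\cup\{y\}$ with edges from $\Mem(y)$ to $y$. The game with a single unit of synergy at $y$ must therefore pay $1/|\Mem(y)|$ to each member. By linearity, the rule splits every synergy equally.

Nonnegative projection weights cannot approximate this rule on all lattices. Taking $k=\lceil\log_2n\rceil$ in \eqref{eq:halving} shows that, on the lattice of Theorem~\ref{thm:halving}, some share vector has total variation distance at least
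\[ 1-2^{-k}-\frac kn\ge1-\frac{\log_2n+2}{n} \]
from the equal split, whatever nonnegative weights are used.
\end{remark}

\section{Conclusion}

The path uniform Shapley value ignores a node without synergy only when the paths through that node are kept. If the hierarchy is specified as an order, such nodes can determine the whole attribution. For fixed accuracy $\eps\le1/3$, prescribing all shares on $n$ players takes exponentially many of them within lattices in the worst case, and $\Theta(n^2\log n)$ within posets or DAGs. In applications, the decision to list or omit a coalition without synergy is thus part of the model. Other nonnegative projection weights can limit the resulting inequality to the halving profile, and no further.

Two gaps remain in Theorem~\ref{thm:main}. For poset paddings and general sharing systems, the leading constant is determined only up to a factor $\log_23$. For lattice paddings, the bounds differ by a factor $O(n^3\log(n/\eps))$. We have also not tried to minimize the size of the lattice in Theorem~\ref{thm:halving}.

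\end{document}
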